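# The Exact Limit on Identification Time in Safe Delay-Adaptive Control of Second-Order Hardening Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a safe controller can run before it learns an unknown actuation delay. The plant is a smooth second-order strict-feedback ODE whose output must stay above a target trajectory. It is driven through the delay by a strict-feedback actuator of any order, with zero input history, exact measurements and no input bound. We assume that it acts as a lightly damped hardening spring at large outputs and grows only mildly in its second state. The answer is decided by the set of states in which the control can find the plant on first arrival. We prove that 1) if this set is not an entire closed orbit, identification can be postponed for any length of time, and safe exponential tracking needs no measurement of the transport state; 2) if it is a closed orbit, and the divergence of the plant is bounded below above each output level, the limit is exactly the escape time of a scalar ODE for the enclosed area. As an application, we construct a forward complete oscillator for which every finite grid of candidate delays can be handled, while the whole interval cannot unless the transport state is read early. Hence the dwell time in the safe delay-adaptive design of Zhao and Wang cannot be chosen freely under their assumptions.

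**Key words:** Delay-adaptive control, safe control, fundamental limitations, strict-feedback systems, ensemble control

## 1 Introduction

A safety-critical system with an unknown actuation delay, such as a vehicle in a platoon, has to be commanded before the delay has been measured. These early commands cannot be recalled, so they must be safe for every delay that is still possible. Zhao and Wang [1] cover this period with a worst-case safety filter. They treat its length, the dwell time of their identifier, as a free parameter that trades speed against robustness. We ask how long this period can be for any controller.

### 1.1 Delay-adaptive control

Predictor feedback compensates a known input delay of any length in stabilizable forward complete plants [3]. For an unknown delay, the design in [4] is global when the transport state that represents the delay is measured, and local otherwise. The result for unmeasured transport states in [5], which uses approximate predictors, is also local. A batch least-squares identifier that recovers the delay from the transport state in finite time was given in [6].

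### 1.2 Safe control and its limits

Nonovershooting backstepping [7] keeps the output of a strict-feedback plant on one side of its target. Barrier functions were combined with predictors for known delays in [8], and with online delay bounds in [9], where a Lipschitz model and feasibility of the filter are assumed. The design in [1] joins [6] and [7] and imposes no growth condition. Its successor [2] treats linear plants with unknown coefficients, and uses a linear growth condition to bound the state during identification.

Limits of adaptation are known for other uncertainties [10], and for regret under safety constraints [11]. Our upper bound uses volume growth, an idea taken from invariance entropy [12]. A scalar delay generates only a curve of possible states, so the question here is when a curve is subject to a volume obstruction. Our matching construction belongs to ensemble control [13]. For Hamiltonian drifts, small-time approximate controllability in the group of Hamiltonian diffeomorphisms is established in [14,15].

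### 1.3 Contributions

All results concern smooth second-order plants with zero input history, exact measurements and unconstrained inputs.

1) Unlike the sufficient designs in [1,2,9], we give a necessary and sufficient condition on the identification time for hardening plants whose divergence is bounded below on half-planes (Theorem 2). Necessity does not use hardening (Theorem 1).

2) Compared with the local results in [4,5], we obtain safe tracking for hardening plants without a transport-state sensor and for delay intervals of any length. This holds whenever the candidate states do not fill a closed orbit, and also whenever the target is nonincreasing (Theorem 2, Corollary 1).

3) We give a forward complete plant for which no controller can wait for a prescribed dwell time. Thus [1, Theorem 2] needs a further hypothesis, and forward completeness is not enough. No finite grid of delays, such as the one in [1, Remark 3], reveals this infeasibility (Theorem 3, Corollary 2).

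4) The steering result behind the construction allows a non-Hamiltonian drift and respects a one-sided state constraint throughout the maneuver (Proposition 1).

### 1.4 Organization

Sec. 2 states the problem. Sec. 3 bounds the identification time, and Sec. 4 constructs controllers that match the bound. Sec. 5 treats the oscillator, and Sec. 6 concludes.

### 1.5 Notation

- $|E|$ is the area of $E\subset\mathbb R^2$. A *smooth disc* is the image of the closed unit disc under a smooth embedding.
- $e^{tV}$ is the flow of a vector field $V$, and $\partial_i=\partial/\partial y_i$.
- The Hamiltonian field of a function $h$ is $(\partial_2h,-\partial_1h)$. The group $\mathrm{Ham}$ consists of the time-one maps of smooth, compactly supported, time-dependent Hamiltonian fields on $\mathbb R^2$.

## 2 Problem Formulation

We study the system of [1] with a post-delay subsystem of order two:

$$\dot y_1=y_2+\psi_1(y_1),\qquad \dot y_2=\psi_2(y_1,y_2)+bx_1(t-D),\tag{1}$$

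$$\dot x_j=x_{j+1}+\varphi_j(x_1,\dots,x_j)\quad(j<m),\qquad \dot x_m=\varphi_m(X)+U.\tag{2}$$

Here $Y=(y_1,y_2)$, $X=(x_1,\dots,x_m)$ and $b\ne0$. The input $U$ is locally integrable. As in the adaptive part of [1], $x_1(t)=0$ for $t<0$. The model, the initial state and the target $s(t)$ are known. Put

$$v=bx_1,\qquad f(Y)=(y_2+\psi_1,\ \psi_2),\qquad a=\operatorname{div}f=\psi_1'+\partial_2\psi_2 .$$

The transport state is $u(x,t)=v(t-D+Dx)$, $x\in[0,1]$. The first two assumptions hold throughout the paper.

**Assumption 1.** The delay lies in a known compact set $\mathcal D\subset(0,\infty)$, with minimum $\underline D$ and maximum $\overline D$. The functions $\psi_i,\varphi_j$ are $C^\infty$, and $s$ is $C^{m+2}$.

**Assumption 2.** The free motion $Y^0(t)=e^{tf}(Y(0))$ exists on $[0,\overline D]$ and satisfies $y_1^0(t)>s(t)$ there.

This is Assumption 4 of [1], imposed for every candidate delay. The next two assumptions are used only where stated.

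**Assumption 3 (hardening).** There are $\alpha,\kappa>0$ such that

$$\partial_1\psi_2=-(\kappa+o(1))\,y_1^{\alpha},\qquad |\psi_1'|+|\partial_2\psi_2|=o(y_1^{\alpha/2})\tag{3}$$

as $y_1\to+\infty$, uniformly in $|y_2|\le y_1^{1+\alpha/2}$. Moreover,

$$|\nabla\psi_2|=o(|y_2|^{1/2}),\qquad \partial_2^2\psi_2=o(|y_2|^{-1/2})\tag{4}$$

as $|y_2|\to\infty$, uniformly for $y_1$ in bounded sets.

The hardening Duffing oscillator satisfies Assumption 3. So does every polynomial Liénard plant $\psi_2=-g(y_1)$ in which $g$ has positive leading coefficient and $\deg g\ge\max\{2,2\deg\psi_1\}$. The vehicle model of [1], which has no restoring force, does not.

**Assumption 4.** The divergence $a$ is bounded below on each half-plane $\{y_1\ge c\}$.

**Control objective:** For every $D\in\mathcal D$, the solution exists for all $t\ge0$, satisfies $y_1(t)\ge s(t)$, and $y_1(t)-s(t)\to0$ exponentially.

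Let $P(t;q)$ solve

$$\dot P=f(P)+(0,v(t)),\qquad P(0;q)=q.\tag{5}$$

Then $Y(t+D)=P(t;Y^0(D))$. The unknown delay thus becomes an unknown initial state in the *candidate set*

$$K=\{Y^0(D):D\in\mathcal D\}.$$

We say that $K$ is a *closed orbit* if it is the entire image of a nonconstant periodic solution of $\dot Y=f(Y)$.

A time $T>0$ is *admissible* if one input $U$ on $[0,T]$ makes these solutions exist and satisfy

$$P_1(t;Y^0(D))\ge s(t+D)\qquad\text{for all }t\in[0,T],\ D\in\mathcal D.\tag{6}$$

Let $T^*$ be the supremum of the admissible times. A bounded measurable $v$ on $[0,T]$ is *strictly safe* if (6) holds with strict inequality.

Controllers are deterministic and causal. On $[0,\underline D]$ we have $Y=Y^0$ for every delay. A controller that uses only $X$ and $Y$ before a time $T\le\underline D$ therefore applies the same input on $[0,T)$ for all $D$. It can meet the objective only if $T$ is admissible.

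## 3 Upper Bound on the Identification Time

### 3.1 Area equation

Let $K$ be a closed orbit. It bounds a smooth disc $\Omega$, of area $A_0$. Define

$$\Phi(c,A)=\inf\Big\{\int_Ea:\ E\subset\{y_1\ge c\}\text{ bounded and measurable},\ |E|=A\Big\},\tag{7}$$

$$\sigma(t)=\inf_{q\in K}\ \max\{s(t+D):D\in\mathcal D,\ Y^0(D)=q\}.\tag{8}$$

Thus $\Phi$ is the least rate at which a set of area $A$ can expand above the level $c$. The continuous function $\sigma$ is the lowest of the levels that (6) imposes on the points of $K$. The *area equation* is

$$\dot A=\Phi(\sigma(t),A),\qquad A(0)=A_0.\tag{9}$$

A *supersolution* on $[0,T]$ is a positive $C^1$ function $B$ with $B(0)=A_0$ and $\dot B\ge\Phi(\sigma,B)$. It is *strict* if this inequality is strict everywhere.

**Lemma 1.** Under Assumption 4, (9) has a unique maximal absolutely continuous solution. It is positive and is defined on an interval $[0,T_A)$, with $0<T_A\le\infty$. If a supersolution exists on $[0,T]$, then $T<T_A$. If $T<T_A$, a strict supersolution exists on $[0,T]$.

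*Proof.* See Appendix B. ∎

### 3.2 Result for general second-order plants

**Theorem 1.** Let Assumptions 1, 2 and 4 hold, and let $K$ be a closed orbit. Then every admissible $T$ satisfies $T<T_A$.

*Proof.* Fix an input satisfying (6). The trajectories from $K$ on $[0,T]$ form a compact set, which lies in some open ball $\mathcal B$. By (6) and (8), $P(t;K)\subset\{y_1\ge\sigma(t)\}$.

Multiply $f$ by a compactly supported smooth function equal to one on $\mathcal B$. The modified system (5) generates diffeomorphisms of the plane. At time $t$ it carries $\Omega$ to a compact set $\Omega_t$ with boundary $P(t;K)$. A compact set lies in the convex hull of its boundary, so

$$\Omega_t\subset\mathcal B\cap\{y_1\ge\sigma(t)\}.$$

Hence all trajectories from $\Omega$ solve the unmodified system. Liouville's formula gives

$$\frac{d}{dt}|\Omega_t|=\int_{\Omega_t}a\ \ge\ \Phi(\sigma(t),|\Omega_t|).$$

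So $|\Omega_t|$ is a supersolution, and Lemma 1 applies. ∎

The interior points of $\Omega$ correspond to no candidate delay, but the controller has to keep them above $\sigma$ all the same. We next show that hardening plants have no other obstruction.

## 4 Safe Delay-Adaptive Controller Matching the Bound

### 4.1 Fast reshaping of the candidate set

**Proposition 1.** Let Assumption 3 hold. For every compact $C\subset\mathbb R^2$, $\phi\in\mathrm{Ham}$ and $\varepsilon>0$, there is a bounded input $v$ on an interval $[0,\tau]$, $\tau<\varepsilon$, such that for all $q\in C$ and $t\in[0,\tau]$,

$$|P(\tau;q)-\phi(q)|<\varepsilon,\qquad P_1(t;q)>\min\{q_1,\phi_1(q)\}-\varepsilon.\tag{10}$$

*Proof.* See Appendix A. ∎

The input acts equally on all candidates. It changes their relative positions by moving them briefly to a region where the spring is very stiff.

### 4.2 Placement of discs

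The following two lemmas, proved in Appendix B, supply the maps $\phi$ and their destinations.

**Lemma 2.** Let $\Omega',E$ be smooth discs with $|\Omega'|\le|E|$. Let $J$ be a compact proper subset of $\partial\Omega'$, and let $G$ be an open set meeting $\partial E$. Then some $\phi\in\mathrm{Ham}$ satisfies $\phi(\Omega')\subset E$ and $\phi(J)\subset G$.

**Lemma 3.** Let $A>0$, $\lambda>\Phi(c,A)$ and $c'\in\mathbb R$. There is a smooth disc $E\subset\{y_1>c\}$ with $|E|=A$ and $\int_Ea<\lambda$ whose boundary meets $\{y_1>c'\}$.

### 4.3 Result for hardening plants

**Theorem 2.** Under Assumptions 1–3, the following properties hold.

1. If $K$ is not a closed orbit, every $T>0$ is admissible.
2. If $K$ is a closed orbit and Assumption 4 holds, then $T>0$ is admissible if and only if $T<T_A$. In particular, $T^*=T_A$.
3. In both cases, for every admissible $T$, some controller is open loop on $[0,T]$, determines $D$ at time $T$, and meets the control objective. It reads the transport state only at time $T$, and not at all if $T\ge\overline D$. The states $X,Y$ are bounded if $s,\dots,s^{(m+1)}$ are bounded.

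The proof uses three lemmas. Fix $T$, and put $\bar s=\max_{[0,T+\overline D]}s$ and $G=\{y_1>\bar s+1\}$.

**Lemma 4.** Under Assumption 3, if $K$ is not a closed orbit, there is a strictly safe input on $[0,T]$.

*Proof.* The free motion is constant, injective, or periodic. In the periodic case $K$ is a compact proper subset of the orbit. In every case $K$ lies in a smooth embedded arc, and hence in smooth discs of arbitrarily small area.

The point $p=(p_1,-\psi_1(p_1))$ with $p_1=\bar s+2$ is an equilibrium of (5) for $v=-\psi_2(p)$. Choose $\varrho\in(0,1/2)$ so that, under this input, solutions starting within $2\varrho$ of $p$ stay within distance one of $p$ for time $T$.

Lemma 2 gives $\phi\in\mathrm{Ham}$ mapping $K$ into the disc of radius $\varrho$ about $p$. Apply Proposition 1 with $\varepsilon<\min\{\varrho,T\}$, and then hold $v=-\psi_2(p)$. By Assumption 2, $y_1^0(D)-s(D)$ has a positive minimum on $\mathcal D$. So (10) makes the first stage strictly safe for small $\varepsilon$. In the second stage, $P_1\ge\bar s+1$. ∎

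**Lemma 5.** Under Assumption 3, if $K$ is a closed orbit and (9) has a strict supersolution $B$ on $[0,T]$, there is a strictly safe input on $[0,T]$.

*Proof.* We alternate fast reshaping with free motion. The switching times are fixed in advance, so they cannot accumulate.

*Local choices.* Fix $t_*\in[0,T]$. Lemma 3 gives a smooth disc $E\subset\{y_1>\sigma(t_*)\}$ with $|E|=B(t_*)$ and $\int_Ea<\dot B(t_*)$, whose boundary meets $G$. Choose $c>\sigma(t_*)$ and $\delta\in(0,1/2)$ with $E\subset\{y_1>c+3\delta\}$. The set

$$J=\{Y^0(D):D\in\mathcal D,\ s(t_*+D)\ge c\}$$

is compact, and $J\ne K$ by (8). Let $E_t=(B(t)/B(t_*))^{1/2}E$, so that $|E_t|=B(t)$.

By continuity, there is an interval $I\ni t_*$, relatively open in $[0,T]$, such that for all $t\le t'$ in $I$:

- (i) $E_t\subset\{y_1>c+3\delta\}$, the boundary $\partial E_t$ meets $G$, and $s(t+D)<s(t_*+D)+\delta$ for all $D\in\mathcal D$;
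- (ii) $e^{(t'-t)f}$ is defined on $E_t$ and moves its points by less than $\delta$;
- (iii) the integral of $a$ over $e^{(t'-t)f}(E_t)$ is less than $\dot B(t')$.

Liouville's formula and (iii) give

$$|e^{(t'-t)f}(E_t)|<B(t')\qquad\text{for }t<t'\text{ in }I.\tag{11}$$

By compactness, there is a partition $0=t_0<\dots<t_N=T$ such that each $[t_j,t_{j+1}]$ lies in one of these intervals.

*Induction.* Suppose that $v$ is strictly safe on $[0,t_j]$, that all solutions from $\Omega$ exist there, and that the smooth disc $\Omega_j=P(t_j;\Omega)$ has area at most $B(t_j)$. This holds for $j=0$.

Use the local choices belonging to $[t_j,t_{j+1}]$. Lemma 2 gives $\phi\in\mathrm{Ham}$ with

$$\phi(\Omega_j)\subset E_{t_j},\qquad \phi(P(t_j;J))\subset G.$$

Let $p=P(t_j;Y^0(D))$ and $t\in[t_j,t_{j+1}]$. If $s(t_*+D)\ge c$, then $\phi_1(p)>\bar s+1$. Otherwise (i) gives $s(t+D)<c+\delta$ and $\phi_1(p)>c+3\delta$. In both cases,

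$$\phi_1(p)>s(t+D)+2\delta.\tag{12}$$

Apply the input of Proposition 1 for $\Omega_j$, $\phi$ and $\varepsilon$, and then $v=0$ until $t_{j+1}$. The difference $p_1-s(t_j+D)$ has a positive minimum over $\mathcal D$. So (10) and (12) make the maneuver strictly safe for small $\varepsilon$.

After the maneuver, the trajectory from any $p\in\Omega_j$ differs from $e^{(t-t_j)f}(\phi(p))$ by $o(1)$ as $\varepsilon\to0$, uniformly in $p$ and $t$. By (ii) and (12), strict safety persists until $t_{j+1}$. Also, $\Omega_{j+1}$ lies in an $o(1)$-neighborhood of the compact set $e^{(t_{j+1}-t_j)f}(E_{t_j})$. By (11), $|\Omega_{j+1}|\le B(t_{j+1})$ for small $\varepsilon$. ∎

**Lemma 6.** If there is a strictly safe input on $[0,T]$, then $T$ is admissible and the controller in property 3 exists.

*Proof.* *Actuator.* The margin in (6) has a positive minimum. By Gronwall's inequality, strict safety survives small $L^1$ perturbations of $v$. We may therefore take $v$ smooth, with the derivatives of order $0,\dots,m-1$ at zero that $X(0)$ prescribes. We may also arrange that $\dot v(T)\ne0$ and that $v$ vanishes identically on no interval $[0,\varepsilon]$. By the triangular form of (2), a smooth $U$ generates this $v$.

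*Identification.* We have $D=u_x(1,T)/\dot v(T)$. If $T\ge\overline D$, we can use instead

$$D=\max\{t\le\overline D:\ Y=Y^0\text{ on }[0,t]\}.$$

*Tracking.* For $t\ge T$ we use the nonovershooting predictor design of [1,7]. The predictor $P(t)=Y(t+D)$ can now be computed. Put $n=m+2$. The triangular map $(P,X)\mapsto(P_1,\dot P_1,\dots,P_1^{(n-1)})$ is a global diffeomorphism, and $P_1^{(n)}$ equals $bU$ plus a smooth function of $(P,X)$.

Let $z_1=P_1-s(\cdot+D)$ and $z_{i+1}=\dot z_i+kz_i$ for $i<n$. Choose $U$ so that $\dot z_n=-kz_n$. Each $z_i(T)$ is a polynomial in $k$ with leading coefficient $z_1(T)>0$, so all are positive for large $k>0$. Then all $z_i$ remain positive and decay exponentially. Inverting the triangular map gives global existence and the boundedness claim. Safety on $[0,D]$ is Assumption 2. ∎

*Proof of Theorem 2.* **1)** Combine Lemmas 4 and 6. **2)** Necessity is Theorem 1. If $T<T_A$, Lemma 1 gives a strict supersolution, and Lemmas 5 and 6 apply. **3)** In both cases a strictly safe input exists, so Lemma 6 applies. ∎

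**Corollary 1.** Under Assumptions 1–3, $T^*=\infty$ and the objective can be met from $X$ and $Y$ alone in each of the following cases:

1. $\mathcal D$ has empty interior;
2. $s$ is nonincreasing;
3. $a$ depends only on $y_1$.

*Proof.* By Theorem 2, we may suppose that $K$ is a closed orbit.

**1)** Finitely many translates of $\mathcal D$ would cover a period. This is impossible for a closed set with empty interior.

**2)** For $t\ge\overline D$, there is $D\in\mathcal D$ with $y_1^0(t)=y_1^0(D)>s(D)\ge s(t)$. Together with Assumption 2, this makes $v=0$ strictly safe for every $T$. Apply Lemma 6.

**3)** Let $M$ be the maximum of $a$ on the strip $\bar s\le y_1\le\bar s+1$. Then $\Phi(\sigma(t),A)\le MA$ on $[0,T]$, so $A_0e^{(M+1)t}$ is a strict supersolution. Apply Lemmas 5 and 6. ∎

**Remark 1.** Assumption 3 cannot simply be dropped from property 1. Take $\ddot y=y^3+v$, two candidate delays, and $Y(0)$ with positive entries. The difference $e$ of the two predicted outputs has $e(0),\dot e(0)>0$ and satisfies $\ddot e\ge e^3/4$. It escapes within a time independent of the input, so $T^*<\infty$.

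## 5 Application to a Forward Complete Oscillator

### 5.1 Model

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For $\omega>0$, take $\psi_1=0$ and

$$\psi_2=-\omega^2y_1-\vartheta(y_1)\,y_1^3+\vartheta\big(y_1+\ln(1+y_2^2)\big)\,y_2|Y|^{1/3}.\tag{13}$$

This is a harmonic oscillator with a stiff wall on one side and with negative damping. The function $\psi_2$ is smooth, because its last term vanishes near the origin.

Take $Y(0)=(r,0)$ with $r=1/(2+2\omega)$. Both cutoffs vanish on the square $|y_1|,|y_2|\le1/2$. Hence $y_1^0(t)=r\cos\omega t$, the period is $\Pi=2\pi/\omega$, and $a=0$ inside this orbit.

### 5.2 Matching the model and the assumptions

On each half-plane $\{y_1\ge c\}$, the second cutoff equals one outside a bounded set. The function $y_2|Y|^{1/3}$ has first derivatives $O(|Y|^{1/3})$ and second derivatives $O(|Y|^{-2/3})$. This gives (4). It also gives (3) with $\alpha=2$ and $\kappa=3$, since $|Y|^{1/3}=O(y_1^{2/3})$ when $|y_2|\le y_1^2$.

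Where the second cutoff equals one,

$$a=|Y|^{1/3}+\tfrac13y_2^2|Y|^{-5/3}\ge|Y|^{1/3}.\tag{14}$$

So Assumption 4 holds too.

**Lemma 7.** The plant (13) is forward complete: the solutions of (5) exist for all $t\ge0$, for every initial state and every locally bounded $v$.

*Proof.* See Appendix C. ∎

### 5.3 Result for the oscillator

**Theorem 3.** Consider (13) with the above $Y(0)$, any smooth actuator (2), and any $X(0)$. Let $0<D_1\le D_2-\Pi$ and $\varepsilon>0$. There is a smooth nondecreasing target, constant after a finite time, with $y_1^0>s$ on $[0,D_2]$ and with the following properties.

1. If $\mathcal D=[D_1,D_2]$, then $\Pi<T^*<\Pi+\varepsilon$.
2. Let $\mathcal D\subset[D_1,D_2]$ be finite, or a compact proper subset of a closed interval of length $\Pi$. Then $T^*=\infty$, and the objective can be met from $X$ and $Y$ alone.

*Proof.* Let $s$ be smooth and nondecreasing, equal to $-1$ on $[0,D_2]$ and to a constant $S\ge2$ on $[D_2+\varepsilon/2,\infty)$.

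**1)** Here $K$ is a closed orbit, so $T^*=T_A$. The largest delay corresponding to a point of $K$ ranges over $(D_2-\Pi,D_2]$. Hence $\sigma(t)=s(t+D_2-\Pi)$.

On $[0,\Pi]$ we have $\sigma=-1$ and $\Phi(-1,A_0)\le\int_\Omega a=0$. The constant $A_0$ is thus a supersolution there, and $T_A>\Pi$.

For the upper bound, put $t_1=\Pi+\varepsilon/2$ and suppose $T_A>t_1$. Choose $M\ge0$ with $a\ge-M$ on $\{y_1\ge-1\}$. Then $A(t_1)\ge A_1:=A_0e^{-Mt_1}$, and $A_1$ does not depend on $S$.

For $t\ge t_1$ we have $\sigma=S$. At least half of a set of area $A$ lies outside the disc of radius $(A/2\pi)^{1/2}$ about the origin. So (14) gives

$$\Phi(S,A)\ge\max\{S^{1/3}A,\ A^{7/6}/3\}.$$

Therefore

$$T_A\le t_1+\int_{A_1}^\infty\frac{dA}{\max\{S^{1/3}A,\ A^{7/6}/3\}}.$$

By dominated convergence, the integral is below $\varepsilon/2$ for large $S$.

**2)** Such a set $\mathcal D$ misses a point of the orbit. Apply Theorem 2. ∎

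For $\mathcal D=[D_2-\Pi,D_2]$, deleting an arbitrarily short open subinterval thus changes $T^*$ from about one period to infinity.

**Corollary 2.** Let $0<D_1<D_2$, $\mathcal D=[D_1,D_2]$ and $T>0$. There are a forward complete plant (1), an initial state $Y(0)$ and a target, satisfying Assumptions 1–4, such that every controller using only $X$ and $Y$ before time $T$ fails. For some $D\in\mathcal D$, its closed-loop solution ceases to exist or violates $y_1\ge s$ by time $D+T$.

*Proof.* In Theorem 3, choose $\omega$ and $\varepsilon$ with $\Pi\le D_2-D_1$ and $\Pi+\varepsilon\le\min\{T,D_1\}$. The input before time $\min\{T,D_1\}$ does not depend on $D$, and this time is not admissible. ∎

**Remark 2.** Take $m=1$, $\varphi_1=0$ and $bx_1(0)$ large. The example then satisfies Assumptions 1–5 of [1] for every $D\in[D_1,D_2]$. Until its first update at the dwell time $T$, the controller of [1] uses a fixed delay estimate and predictors built from $Y$ and the history of $x_1$. Corollary 2 applies to it, so [1, Theorem 2] does not hold in the stated generality. Its proof bounds the mismatch between the adaptive and nominal inputs linearly by the target-system state, which does not follow from the assumptions. The known-delay result of [1] is unaffected.

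**Remark 3.** Forward completeness is not necessary for $T^*=\infty$ either. The plant $\ddot y=-y^2+v$ has finite escape times, yet Corollary 1 applies to it.

## 6 Conclusion and Future Work

For second-order hardening plants, the time available for safe delay identification can be finite only if the candidate delays sweep a whole closed orbit. Under Assumption 4, it then equals the escape time of the area equation. The matching controllers use large, rapidly varying inputs, so they settle feasibility and are not practical designs. Input bounds, sensor errors and higher-order plants remain open. So does control from $X$ and $Y$ alone when $\underline D<T^*\le\overline D$, where candidate delays are eliminated as time passes.

## Appendix A. Proof of Proposition 1

We enlarge the family of available vector fields step by step, in the manner of [16]. The use of a periodic flow to reverse a drift, followed by Poisson brackets, also appears in [14].

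### A.1 Translations

We first prove (10) for $\phi(q)=q+w$, where $w\in\mathbb R^2$. With $\theta=t/\tau$, put

$$r_1=w_1(3\theta^2-2\theta^3)+\tau w_2(\theta^3-\theta^2),\qquad r_2=\dot r_1,\qquad v=\dot r_2-\psi_2(r).$$

Then $r(0)=0$ and $r(\tau)=w$. Also $r_1$ is bounded, $r_1\ge\min\{0,w_1\}-O(\tau)$, and $r_2=O(1/\tau)$. The difference $z=P-r$ satisfies

$$\dot z_1=z_2+\psi_1(r_1+z_1),\qquad \dot z_2=\psi_2(r+z)-\psi_2(r).$$

While $|z-q|\le1$, (4) gives $|\dot z|=O(\tau^{-1/2})$, uniformly for $q\in C$. Hence $|z-q|=O(\tau^{1/2})$ on $[0,\tau]$, and (10) holds for small $\tau$.

### A.2 Costs and prices

Let $H=\{y_1>0\}$. Consider a continuous map $\phi$ from a compact set $C\subset H$ into $H$. It *costs at most* $\tau$ if, for every $\varepsilon>0$, one bounded input of duration at most $\tau+\varepsilon$ steers every $q\in C$, inside $H$, to within $\varepsilon$ of $\phi(q)$.

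Cost bounds pass to uniform limits. They also add under composition. To see this, first choose the input for the second map. By continuous dependence, it still works from a neighborhood of the intermediate compact set. Then choose the input for the first map accurately enough to reach that neighborhood.

A smooth field $V$ *has price* $\delta$ on an open set $O\subset H$ if, for all $t\ge0$, the map $e^{tV}$ costs at most $\delta t$ on every compact set whose trajectories stay in $O$ during $[0,t]$. It is *free* if it has price zero. The domain is $H$ unless stated otherwise. The following rules hold.

- **(R1)** The field $f$ has price one, and constant fields are free.
- **(R2)** Prices add under sums and scale under positive multiples.
- **(R3)** Let $V_k$ have price $\delta_k\to0$ on $O_k$, where each compact subset of $H$ lies in $O_k$ for large $k$. If $V_k\to V$ locally uniformly and $V$ is smooth, then $V$ is free.
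- **(R4)** Let $S:O'\to O$ be a diffeomorphism such that $S$ and $S^{-1}$ cost zero on compact sets. If $V$ has price $\delta$ on $O$, then its pullback $S^*V=(DS)^{-1}V\circ S$ has price $\delta$ on $O'$.
- **(R5)** If $\pm V$ and $\pm W$ are free, so are $\pm[V,W]$.

Rule (R1) follows from the choice $v=0$ and from A.1. Rule (R3) follows from Gronwall's inequality, and (R4) from $e^{tS^*V}=S^{-1}\circ e^{tV}\circ S$.

For (R2) and (R5), recall the convergence theorem for one-step methods. If $Z$ is smooth and $\phi_h=\mathrm{id}+hZ+o(h)$ locally uniformly, then $(\phi_{t/N})^N\to e^{tZ}$, uniformly on compact sets whose trajectories exist on $[0,t]$. Apply this to $e^{hV}\circ e^{hW}$, and to the commutator of $e^{\sqrt hV}$ and $e^{\sqrt hW}$.

### A.3 All Hamiltonian fields are free

**Step 1: $(0,-y_1)$ is free.** By (R1), (R2) and (R4), the field

$$k^{-\alpha}\big(f(y_1+k,y_2)-f(k,0)\big)$$

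has price $k^{-\alpha}$. By (3), it converges locally uniformly to $(0,-\kappa y_1)$ as $k\to\infty$. Apply (R3).

**Step 2: $(0,y_1)$ is free.** Let $L\to\infty$, and put $\mu=\partial_2\psi_2(0,L^2)$. Pull $f$ back by the translation $(0,L^2)$ and add a constant field. This gives a field of price one,

$$f_L=\big(y_2+\psi_1,\ \mu y_2+\rho_L\big),\qquad \rho_L=\psi_2(y_1,L^2+y_2)-\psi_2(0,L^2)-\mu y_2 .$$

For each fixed $R$, (4) gives

$$\mu=o(L),\qquad \rho_L=o(L)\quad\text{uniformly on }|y_1|\le R,\ |y_2|\le RL.\tag{A.1}$$

Indeed, changing the first argument of $\psi_2$ contributes $o(L)$, and the Taylor remainder in the second is $L^2\,o(1/L)$.

Fix a compact set $C\subset H$, a number $\ell>0$, and $d>\max_Cy_1$. Write $z=(y_1-d,y_2)$. By Step 1, the field $f_L+(0,-(L^2+\mu^2/4)z_1)$ has price one. Its equation is

$$\dot z=\Lambda z+\big(\psi_1(d+z_1),\ \rho_L\big),\qquad \Lambda=\begin{pmatrix}0&1\\-L^2-\mu^2/4&\mu\end{pmatrix}.$$

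The eigenvalues of $\Lambda$ are $\mu/2\pm iL$, so $e^{t\Lambda}=e^{\mu t/2}\big(I\cos Lt+(\Lambda-\tfrac\mu2I)L^{-1}\sin Lt\big)$. Uniformly for $0\le t\le2\pi/L$,

$$e^{t\Lambda}=\begin{pmatrix}\cos Lt+o(1)&O(1/L)\\-L(1+o(1))\sin Lt&\cos Lt+o(1)\end{pmatrix}.$$

While $|z_1|\le d$ and $|z_2|\le2dL$, variation of constants and (A.1) give, uniformly on $C$,

$$z_1(t)=z_1(0)\cos Lt+o(1),$$

$$z_2(t)=-L(1+o(1))z_1(0)\sin Lt+z_2(0)\cos Lt-L\int_0^t\sin(L(t-t'))\,\psi_1(d+z_1(t'))\,dt'+o(1).$$

Since $\max_C|z_1(0)|<d$, both bounds hold strictly up to time $2\pi/L$ when $L$ is large. In particular, the trajectories stay in $H$.

Stop at $t_L=2\pi/L-\ell/L^2$. Then $-L\sin Lt_L\to\ell$, and the integral term tends to

$$\int_0^{2\pi}\sin\theta\;\psi_1(d+z_1(0)\cos\theta)\,d\theta=0.$$

The flow maps cost at most $t_L\to0$ and converge to $(y_1,\ y_2+\ell(y_1-d))$. Composing with a translation proves the claim.

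**Step 3: squeezing is free.** By Steps 1 and 2, the shears $S(Y)=(y_1,y_2+\ell y_1)$ cost zero for all real $\ell$. The field

$$S^*f_L+\big(0,(\ell^2-\mu\ell)y_1\big)=\big(\ell y_1+y_2+\psi_1,\ -\ell(y_2+\psi_1)+\mu y_2+\rho_L\circ S\big)$$

therefore has price one. Take $\ell=\pm L$ and divide by $L$. By (A.1) and (R3), both fields $\pm(y_1,-y_2-\psi_1)$ are free.

Now introduce the area-preserving coordinates

$$\xi=y_1,\qquad \eta=y_2+\chi(y_1),\qquad \chi(\xi)=\int_0^1\psi_1(\theta\xi)\,d\theta.$$

Here $\xi\chi'=\psi_1-\chi$. From now on, fields are written in these coordinates. Vertical fields $(0,g(\xi))$ keep their form, so $\pm(0,1)$ and $\pm(0,\xi)$ are free. The two fields just obtained become $\pm(\xi,-\eta)$. Thus $S_\lambda(\xi,\eta)=(\lambda\xi,\eta/\lambda)$ costs zero for every $\lambda>0$.

**Step 4: $(\eta,0)$ and $(0,-\xi^{\alpha+1})$ are free.** We have $f=(\eta+\xi\chi',F)$, where

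$$F(\xi,\eta)=\psi_2(\xi,\eta-\chi)+\chi'\cdot(\eta+\xi\chi').$$

The field

$$S_\lambda^*f=\big(\lambda^{-2}\eta+\xi\chi'(\lambda\xi),\ \lambda F(\lambda\xi,\eta/\lambda)\big)$$

has price one. As $\lambda\to0$, (4) gives $F(\lambda\xi,\eta/\lambda)=O(\lambda^{-3/2})$ locally uniformly. Hence $\lambda^2S_\lambda^*f\to(\eta,0)$.

As $\xi\to\infty$, (3) gives $\chi'=o(\xi^{\alpha/2})$ and $\chi=o(\xi^{1+\alpha/2})$. Integrating (3) gives $\psi_2(\xi,y_2)=-(\kappa+o(1))\xi^{\alpha+1}/(\alpha+1)$ for $|y_2|\le\xi^{1+\alpha/2}$. So $F$ has the same asymptotics for bounded $\eta$. As $\lambda\to\infty$,

$$\lambda^{-\alpha-2}S_\lambda^*f\to\Big(0,-\frac{\kappa}{\alpha+1}\xi^{\alpha+1}\Big)$$

locally uniformly on $H$. Both limits are free by (R3).

**Step 5: $\pm(\eta,0)$ and $\pm(0,\xi^2)$ are free.** A vertical translation turns $(\eta,0)$ into $(\eta+d,0)$. Dividing by $|d|$ and letting $d\to\pm\infty$ shows that $\pm(1,0)$ are free. Hence, for $d>0$, so is

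$$\Big(0,\ -d^{1-\alpha}\big[(\xi+d)^{\alpha+1}-d^{\alpha+1}-(\alpha+1)d^\alpha\xi\big]\Big).$$

As $d\to\infty$, this tends to a positive multiple of $(0,-\xi^2)$, which is therefore free.

The rotation field $R_d=(\eta,d-\xi)$ is free. Its flow is $2\pi$-periodic on the disc $O_d=\{(\xi-d)^2+\eta^2<d^2\}\subset H$. So $-R_d$ is free on $O_d$, and so is $(-\eta,0)=-R_d+(0,d-\xi)$.

The half-turn $(\xi,\eta)\mapsto(2d-\xi,-\eta)$ costs zero on $O_d$. It pulls $(0,-\xi^2)$ back to $(0,(2d-\xi)^2)$. Removing the affine part shows that $(0,\xi^2)$ is free on $O_d$. The discs $O_d$ exhaust $H$, so (R3) proves the claim.

**Step 6: brackets.** Consider the smooth functions on $H$ whose Hamiltonian fields are free with both signs. By (R2), (R3) and (R5), they form a vector space closed under Poisson brackets and under local $C^1$ convergence to smooth limits. It contains $1,\xi,\xi^2,\xi^3,\eta^2$. The identities

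$$\{\xi^3,\eta^2\}=6\xi^2\eta,\qquad\{\xi^k,\xi^2\eta\}=k\xi^{k+1},\qquad\{\xi^k\eta^j,\eta^2\}=2k\xi^{k-1}\eta^{j+1}$$

show that it contains all polynomials. By Weierstrass approximation, it contains all smooth functions. The change of coordinates preserves the area form, so every Hamiltonian field in the original coordinates is free.

### A.4 Completion of the proof

For $c\ge0$, using $y_1-c$ as the first coordinate preserves Assumption 3. So A.3 holds with $H=\{y_1>c\}$. Take $c\ge\max\{0,\max_Cy_1\}$.

Let $\phi_t$ be a Hamiltonian isotopy from the identity to $\phi$. Choose $w=(w_1,0)$, with $w_1>0$ so large that $\phi_t(C)+w\subset H$ for all $t\in[0,1]$. Freeze the translated Hamiltonian on short time intervals. This approximates the map $q+w\mapsto\phi(q)+w$, uniformly on $C+w$, by compositions of free flows in $H$. So this map costs zero.

Now translate by $w$, perform this map, and translate by $-w$. Choose the three inputs in reverse order, as in A.2. During the three stages, $P_1$ exceeds $q_1-\varepsilon$, $c$ and $\phi_1(q)-\varepsilon$, respectively. This proves (10). ∎

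## Appendix B. Proofs of Lemmas 1–3

### B.1 Lemma 1

By Assumption 4, $\Phi$ is finite. It is nondecreasing in $c$, and $\Phi(c,0)=0$. Translating a bounded set slightly to the right shows that $\Phi$ is right-continuous in $c$.

Let $|c|\le R$ and $0\le A<A'\le R$. Fix a square $Q\subset\{y_1\ge R\}$ of area $R$. Choose $M$ with $a\le M$ on $Q$ and $a\ge-M$ on $\{y_1\ge-R\}$. We can remove area $A'-A$ from any set of area $A'$. We can also add that much area from $Q$ to any set of area $A$. Therefore

$$|\Phi(c,A')-\Phi(c,A)|\le M(A'-A).$$

Thus the right side of (9) is measurable in $t$ and locally Lipschitz in $A\ge0$, uniformly on bounded time intervals. The maximal solution is unique and positive, and it is unbounded if $T_A<\infty$. By comparison, it lies below every supersolution. So a supersolution on $[0,T]$ forces $T<T_A$.

Conversely, let $T<T_A$, and define

$$\Phi_k(t,A)=\frac1k+k\int_0^{1/k}\Phi(\sigma(t)+\theta,A)\,d\theta .$$

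These functions are continuous, and they are locally Lipschitz in $A$ uniformly in $k$. They exceed $\Phi(\sigma(t),A)$ and converge to it pointwise and locally boundedly. By Gronwall's inequality and dominated convergence, the solutions of $\dot B=\Phi_k(t,B)$, $B(0)=A_0$, converge to $A$ uniformly on $[0,T]$. For large $k$, they are strict supersolutions. ∎

### B.2 Lemma 2

Parametrize $E$ by the unit disc, and fix a point of $\partial E\cap G$. The images of round discs internally tangent at its preimage take every area in $(0,|E|]$. We may therefore assume $|E|=|\Omega'|$.

An orientation-preserving embedding $\iota$ of the unit disc deforms to an affine one through the maps $\iota(0)+(\iota(tz)-\iota(0))/t$. The orientation-preserving affine maps form a connected set. Hence a smooth family of smooth discs joins $\Omega'$ to $E$. After dilation, all its members have the same area.

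The normal velocity of each boundary then has integral zero. So it is the arc-length derivative of a function $h_t$ on that boundary. Extend $h_t$ smoothly to the plane, with compact support. Its Hamiltonian field has the required normal component. The resulting map $\phi'\in\mathrm{Ham}$ therefore carries $\Omega'$ onto $E$.

Choose a tangent field on $\partial E$ with exactly two zeros: a source outside $\phi'(J)$ and a sink in $G$. It is the restriction of a Hamiltonian field. Indeed, take as Hamiltonian the signed distance to $\partial E$, multiplied by a suitable smooth function supported near $\partial E$. This flow preserves $E$ and eventually carries $\phi'(J)$ into $G$. Compose it with $\phi'$. ∎

### B.3 Lemma 3

Take a set $E'$ as in (7) with $\int_{E'}a<\lambda$. After a small translation, it lies in an open rectangle $Q$ whose closure is in $\{y_1>c\}$. Enlarge $Q$ so that it meets $\{y_1>c'+1\}$.

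Approximate $E'$ in measure by finitely many disjoint closed round discs in $Q$, including a small one in $\{y_1>c'+1\}$. Their complement in $Q$ is connected. So they can be joined, one at a time, by thin bands with rounded corners into a single smooth disc in $Q$.

Since $a$ is bounded on $Q$, the area of this disc and its integral of $a$ can be made arbitrarily close to those of $E'$. A dilation with ratio close to one makes the area exactly $A$ and preserves the strict inequalities. A rightmost point of the disc is a boundary point in $\{y_1>c'\}$. ∎

## Appendix C. Proof of Lemma 7

Write $y=y_1$. Suppose that a solution has a finite maximal time $t_*$, so that $|Y(t)|\to\infty$ as $t\to t_*$. Below, $M$ denotes various constants. Put

$$W=1+\tfrac12\dot y^2+\tfrac12\omega^2y^2+\int_0^y\vartheta(\theta)\theta^3\,d\theta .$$

Then $|Y|\le MW^{1/2}$ and $y\le MW^{1/4}$. Where the second cutoff in (13) is nonzero, we also have $y>1-\ln(1+\dot y^2)\ge-MW^{1/4}$. Differentiating $W$ along the solution gives

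$$\frac d{dt}W^{1/3}\le M|\dot y|\,\mathbf 1_{\{|y|\le MW^{1/4}\}}+M.$$

Suppose that $y$ is monotone on some interval $[t_0,t_*)$, and let $\overline W(t)=\max_{[t_0,t]}W$. Integration gives $\overline W^{1/3}\le M+M\overline W^{1/4}$. This bounds $W$, a contradiction.

Hence $\dot y$ has zeros arbitrarily close to $t_*$. At these zeros $|y|$ is large, so $\ddot y$ has the sign opposite to $y$ nearby. The zeros therefore alternate between positive maxima and negative minima. In particular, there are $t_k\to t_*$ with $\dot y(t_k)=0$ and $y(t_k)=-R_k\to-\infty$.

Start the linear equation $\ddot y=-\omega^2y+v$ from this state. For large $k$, its solution satisfies $y\le-R_k/2$ and $|\dot y|\le MR_k$ on $[t_k,t_*]$. Both cutoffs vanish along it, so it is the solution of the nonlinear plant. It is bounded on $[t_k,t_*]$, a contradiction. ∎
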